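# THE PASS COMPLEXITY OF POSITIVE LINEAR PROGRAMMING WITH ARBITRARILY MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive linear programs with $m$ constraints and arbitrarily many variables, whose columns are read in repeated passes in a fixed order. We count passes and memory, and leave computation unrestricted. The sequential algorithm of Bartal, Byers, and Raz [*SIAM J. Comput.*, 33 (2004), pp. 1261–1279] gives a tradeoff that does not depend on the number of variables. For a polynomial range of coefficients, it reaches ratio $O((\log m)/p)$ in $p\le\log m$ passes, and ratio $1+\epsilon$ in about $\epsilon^{-2}\log m$ passes. We ask whether this tradeoff is the best possible.

The first half is optimal and the second is not. For large $m$ and $p\le m^{1/8}$, every randomized $p$-pass algorithm with at most $2^{m^{1/8}}$ bits of memory has ratio $1+\Omega((\log m)/p)$. On the other hand, we give a deterministic algorithm that reaches ratio $1+\epsilon$ in $O(\epsilon^{-1}\log^5(m/\epsilon))$ passes while storing $O(m\epsilon^{-3}\log^2(m/\epsilon))$ columns, whatever the number of variables and the range of the coefficients. For $\epsilon\ge m^{-1/9}$ this determines the number of passes to within a factor $O(\log^4 m)$.

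**Key words.** linear programming, approximation algorithm, data streams, communication complexity, flow control

**AMS subject classifications.** 68W25, 68Q17, 90C05

## 1. Introduction.

A linear program (LP) with few constraints may have far too many variables to be held in memory. Flow control provides an example. Each of $m$ routers contributes a capacity constraint, each of $n$ connections contributes a variable, and the number of distinct routes can be exponential in $m$. It is then natural to keep information about the routers and to let the connections present themselves one at a time. The cost of such a method is the number of times each connection must be consulted.

Bartal, Byers, and Raz [6] gave an algorithm of this kind for *positive* LPs, whose coefficients are nonnegative. Its sequential version works in phases, each of which is one pass over the variables. Let $\gamma$ be the ratio of the largest to the smallest nonzero coefficient. Then $p\le\log(\gamma m)$ phases give ratio $O(\log(\gamma m)/p)$, and $O(\epsilon^{-2}\log(\gamma m/\epsilon))$ phases give ratio $1+\epsilon$. Their question about the number of distributed rounds has received much attention; see [15]. We take up a different feature of their result, namely that the number of phases does not depend on $n$. What is the best tradeoff with this property?

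Later algorithms either keep the factor $\epsilon^{-2}$ or give up the independence of $n$. Bhattacharya, Kiss, and Saranurak [7] test a guess for the optimum in $O(\epsilon^{-2}\log m)$ passes. For matchings, Ahn and Guha [2] and Assadi [4] use $O(\epsilon^{-1}\log n)$ passes. Assadi's method, like that of Clarkson [11], repeatedly doubles the weights of violated dual constraints, and needs $\log n$ doublings to single one out. Diakonikolas and Kornowski [13] solve all positive LPs with $\epsilon^{-1}$ matrix-vector products, up to logarithmic factors in both dimensions. When $\log n$ can be as large as $m$, these factors are polynomial in $m$. Among pass bounds that are independent of $n$ and polylogarithmic in $m$, we know of none with a better dependence on $\epsilon$ than $\epsilon^{-2}$.

The closest lower bounds concern restricted methods or exact solutions. Klein and Young [14] prove a bound of order $\epsilon^{-2}\log m$ for methods of Dantzig–Wolfe type. Diakonikolas and Kornowski prove a bound of order $\epsilon^{-1}\log(1/\epsilon)$ for deterministic algorithms that use only matrix-vector products. Assadi, Karpov, and Zhang [5] prove pass lower bounds for solving two-dimensional LPs exactly.

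We show that $p$ passes cannot give a ratio better than $1+\Omega((\log m)/p)$, for $p\le m^{1/8}$ and memory up to $2^{m^{1/8}}$ bits. Thus the tradeoff of [6] is optimal up to a constant factor when $p\le\log m$ and $\gamma$ is polynomial in $m$. The hard programs have polynomial size when $p$ is constant and the memory is polynomial, and are larger otherwise.

We also show that the factor $\epsilon^{-2}$ can be replaced by $\epsilon^{-1}$, with no dependence on $n$, at the price of further logarithms of $m/\epsilon$. This improves on $\epsilon^{-2}\log m$ once $\epsilon$ is below roughly $\log^{-4}m$. The algorithm maintains a tentative dual solution and moves it whenever it meets a violated constraint. Every constraint is then satisfied once in every pass, but different constraints are satisfied at different moments. We choose the moves so that every signed sum of them is small. As a result, the average over all passes hardly depends on the moment at which it is taken, and one vector serves all constraints.

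Section 2 states the model and the results and analyzes the algorithm. Section 3 proves the lower bounds. Section 4 lists some remaining questions.

## 2. Multipass approximation algorithms.

We use the standard form of [6], with $m\ge2$, all $a_{ij}\ge0$, and no zero column. Write $\alpha_j(x)=\sum_i a_{ij}x(i)$.

| PRIMAL | DUAL |
|---|---|
| $\max \sum_{j=1}^n y(j)$ | $\min \sum_{i=1}^m x(i)$ |
| $\forall i,\ \sum_j a_{ij}y(j)\le1$ | $\forall j,\ \alpha_j(x)\ge1$ |
| $y\ge0$ | $x\ge0$ |

The common value is denoted by OPT. With unit capacities, a connection that earns benefit $c$ per unit of flow corresponds to the column with entry $1/c$ at each router it uses.

A *pass* presents the columns one at a time. The order is arbitrary but is the same in all passes. The *memory* of an algorithm is the state it carries from one column to the next, and this state may be updated by an arbitrary computation. An algorithm has *ratio* $r$ if, on every input, with probability at least $2/3$ it outputs a number between $\mathrm{OPT}/r$ and OPT. Our lower bounds hold even for this weak requirement. Our algorithms output feasible primal solutions, and their states are just lists of input columns and counters.

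### 2.1. Overview of results.

**THEOREM 1.** *For every $0<\epsilon\le1$ there is a deterministic algorithm that finds a feasible $(1+\epsilon)$ approximation to the primal optimum in $O(\epsilon^{-1}\log^5(m/\epsilon))$ passes, storing $O(m\epsilon^{-3}\log^2(m/\epsilon))$ columns.*

**THEOREM 2.** *Let $m$ be sufficiently large and let $1\le p\le m^{1/8}$. No randomized $p$-pass algorithm with at most $2^{m^{1/8}}$ bits of memory has ratio $1+(\log_2m)/(70p)$. This holds even for LPs with $\gamma\le m$ whose entries have $O(\log m)$ bits.*

**COROLLARY 3.** *Let $m$ be sufficiently large. Consider LPs whose entries have at most $m$ bits each, and any memory bound between $m^4$ and $2^{m^{1/8}}$ bits.*

(a) *For $2\le p\le\log_2m$, the best ratio achievable in $p$ passes is $\Theta((\log m)/p)$.*

(b) *For $m^{-1/9}\le\epsilon\le1$, the number of passes needed for ratio $1+\epsilon$ is $\Omega(\epsilon^{-1}\log m)$ and $O(\epsilon^{-1}\log^5m)$.*

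*Proof of Corollary 3.* Both lower bounds follow from Theorem 2. For (b), note that $\epsilon^{-1}\log m\le m^{1/8}$. The upper bound in (b) is Theorem 1. The upper bound in (a) is the algorithm of [6], in the form given in Claim 11 below. In both cases the stored columns fit in $m^4$ bits. □

### 2.2. Description of the algorithm.

Let $\Delta$ be the probability simplex in $\mathbb R^m$. Square roots of vectors are taken coordinatewise. An unmarked norm is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|v\|_\Gamma=(v^T\Gamma v)^{1/2}$. We write $\operatorname{diag}\Gamma$ for the diagonal of $\Gamma$ as a vector, and $\operatorname{Diag}v$ for the diagonal matrix with diagonal $v$.

The algorithm moves its dual solution by the following selection rule.

**LEMMA 4.** *Let $M\ge2$ and $L=\ln(mM)$. There is a deterministic rule that is shown nonempty closed convex sets $\Delta=K_0\supseteq K_1\supseteq\dots\supseteq K_M$ one at a time, and picks $x_t\in K_t$ before seeing $K_{t+1}$, with the following guarantees. Here $e_t=x_t-x_{t-1}$ and $c_0$ is an absolute constant.*

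(a) $\sum_t\|\sqrt{x_t}-\sqrt{x_{t-1}}\|^2\le c_0L$.

(b) $\|\sum_t\sigma_te_t\|_1\le c_0L^4$ *for every* $\sigma\in[-1,1]^M$.

The lemma also applies to shorter sequences, since the last set can be repeated. Fix $M=O(m\epsilon^{-2}\log(m/\epsilon))$ with $M\epsilon^2/(2m)>c_0L$. Let $h$ be the number of binary digits of $M$, and let $T=\lceil2c_0hL^4/\epsilon\rceil$.

A preliminary pass stores a column attaining $\beta=\min_j\max_ia_{ij}$. As observed in [6],
$$1/\beta\le\mathrm{OPT}\le m/\beta. \tag{1}$$
Indeed, that column alone can be given the value $1/\beta$, and the constant vector $1/\beta$ is dual feasible.

The next $T$ passes carry out, simultaneously, one *run* for each guess $V=(1+\epsilon)^\ell/\beta$, where $0\le\ell\le\lceil\log_{1+\epsilon}m\rceil$. For a vector $x$ put
$$x^+=V\big((1+\epsilon)x+(\epsilon/m)\mathbf 1\big).$$
A run starts with $t=0$ and treats each arriving column $j$ as follows.

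1. If $\alpha_j(x_t^+)\ge1$, go on to the next column.
2. Otherwise store the column and set $K_{t+1}=\{x\in K_t:V\alpha_j(x)\ge1\}$.
3. If $K_{t+1}$ is empty, the run *halts*. Otherwise it makes a *step*: it obtains $x_{t+1}$ from the rule and increases $t$.

The point $x_t$ is determined by the list of columns that the run has stored. After the last pass, the algorithm outputs an optimal primal solution on the union of all stored columns.

#### 2.2.1. Moving between dual solutions.

For a nonempty closed convex $K\subseteq\Delta$ and $\theta\in\mathbb R^m$, define
$$H_K(\theta)=\max_{x\in K}\ \big(\langle\theta,x\rangle+\operatorname{Ent}(x)\big),$$
where Ent is the entropy with natural logarithms. Let $\xi_K(\theta)$ be the unique maximizer. For a positive semidefinite matrix $\Gamma$, let $\theta$ be Gaussian with covariance $\Gamma$ and mean $-\operatorname{diag}\Gamma$, and define
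$$x(K,\Gamma)=\mathbb E\,\xi_K(\theta)\in K,\qquad \Phi(K,\Gamma)=\mathbb E\,H_K(\theta).$$

The point $x(K,\Gamma)$ is a regularized Steiner point. The Steiner point was applied to nested convex sets by Bubeck et al. [8]. Gaussian averages of regularized maximizers combine the two smoothings of [1] and have also been used for nested sets; see the account in [10, section 1.2]. Such a point moves little in directions where $\Gamma$ is large. We therefore record the directions of past moves in a matrix exponential, as in matrix multiplicative weights [3], and enlarge $\Gamma$ accordingly.

For $t\ge1$, let $t^*$ be obtained from $t$ by changing its lowest binary digit 1 to 0. Start with $F_0=\Gamma_0=\Gamma_1=0$ and $x_0=x(\Delta,0)$. The quantities $R_0,Z_0,\rho_0,S_0$ are zero. On seeing $K_t$, the rule does the following.

1. Output $x_t=x(K_t,\Gamma_t)$.
2. Set $R_t=m^{-1/2}\exp(F_{t-1}/2)$. Form the $(m+2)\times m$ matrix $Z_t$ by appending the rows $\sqrt{x_t}$ and $\sqrt{x_{t-1}}$ to $R_t$. Let $\rho_t(i)>0$ be the norm of column $i$ of $Z_t$.
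3. Set
$$S_t=R_t(\operatorname{Diag}\rho_t)^{-1},\qquad u_t=(\operatorname{Diag}\rho_t)^{-1}e_t,\qquad w_t=2\|u_t\|^2+\|S_te_t\|.$$
4. Set
$$\Gamma_{t+1}=\Gamma_t+\frac{(S_t-S_{t^*})^T(S_t-S_{t^*})}{32h},$$
$$F_t=F_{t-1}+\frac{u_tu_t^T}{w_t}+\operatorname{Diag}\operatorname{diag}(\Gamma_{t+1}-\Gamma_t).$$

If $e_t=0$, terms with denominator $w_t$ are omitted, here and below.

### 2.3. Analysis of the selection rule.

We first bound the movement of $x(K,\Gamma)$ by the decrease of $\Phi$. We then show that the matrices $F_t$ remain small, which yields Lemma 4. We use the following standard facts, in which KL denotes relative entropy.

**FACT 5.**

(a) *$H_K$ is continuously differentiable with $\nabla H_K=\xi_K$. For every $v\in K$, the Pythagorean inequality* [12] *gives*
$$\langle\theta,v\rangle+\operatorname{Ent}(v)\le H_K(\theta)-\mathrm{KL}(v\,\|\,\xi_K(\theta)).$$

(b) *For $v,v'\in\Delta$ and $f\in\mathbb R^m$,*
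$$\langle f,v'\rangle\le\mathrm{KL}(v'\|v)+\ln\sum_iv(i)e^{f(i)},\qquad \|\sqrt{v'}-\sqrt v\|^2\le\mathrm{KL}(v'\|v).$$

(c) *For symmetric matrices, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ (Golden–Thompson), and $X\preceq Y$ implies $\operatorname{tr}e^X\le\operatorname{tr}e^Y$.*

**LEMMA 6.** *Let $K'\subseteq K$ and $\Gamma'\succeq\Gamma$, and suppose that the diagonal entries of $\Gamma$ are at most $\Lambda$. Write $x=x(K,\Gamma)$, $x'=x(K',\Gamma')$, and $\delta=\Phi(K,\Gamma)-\Phi(K',\Gamma')$. Then, with $\kappa=2\sqrt{\ln M}$,*
$$\|\sqrt{x'}-\sqrt x\|^2\le2\delta,\qquad \|x'-x\|_\Gamma\le(\kappa+1)\delta+2\sqrt\Lambda/M.$$

*Proof.* Let $\theta$ be the Gaussian vector for $\Gamma$, and let $\zeta$ be an independent one for $\Gamma'-\Gamma$. Then $\theta+\zeta$ is the Gaussian vector for $\Gamma'$. The mean of $\zeta(i)$ is minus its variance, so $\mathbb Ee^{2\zeta(i)}=1$.

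Put $v=\xi_K(\theta)$ and $v'=\xi_{K'}(\theta+\zeta)$. Fact 5(a), followed by Fact 5(b) with $f=2\zeta$, gives
$$\begin{aligned}
H_{K'}(\theta+\zeta)&\le H_K(\theta)-\mathrm{KL}(v'\|v)+\langle\zeta,v'\rangle\\
&\le H_K(\theta)-\tfrac12\mathrm{KL}(v'\|v)+\tfrac12\ln\sum_iv(i)e^{2\zeta(i)}.
\end{aligned}$$
By Jensen's inequality, the last term has nonpositive expectation over $\zeta$. Hence, for every $\theta$,
$$D(\theta):=H_K(\theta)-\mathbb E_\zeta H_{K'}(\theta+\zeta)\ \ge\ \tfrac12\mathbb E_\zeta\|\sqrt{v'}-\sqrt v\|^2\ \ge\ 0.$$
Since $\mathbb ED=\delta$ and $(\sqrt a-\sqrt b)^2$ is jointly convex, the first inequality follows.

Now write $\theta=\Gamma^{1/2}g-\operatorname{diag}\Gamma$ with $g$ standard Gaussian. We have $\mathbb E\nabla D=x-x'$, so integration by parts gives $\mathbb E[gD]=\Gamma^{1/2}(x-x')$. Taking the component of $g$ in the direction of this vector, we obtain a standard normal variable $G$ with
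$$\|x-x'\|_\Gamma=\mathbb E[GD]\le\kappa\delta+\big(\mathbb E(G-\kappa)_+^2\big)^{1/2}\big(\mathbb ED^2\big)^{1/2}.$$
Here $\mathbb E(G-\kappa)_+^2\le e^{-\kappa^2/2}=M^{-2}$. Moreover $\|\nabla D\|_1\le2$, so $\|\nabla D\|_\Gamma\le2\sqrt\Lambda$. The Gaussian Poincaré inequality then gives $\operatorname{Var}D\le4\Lambda$, and so $(\mathbb ED^2)^{1/2}\le\delta+2\sqrt\Lambda$. □

Fix an execution of the rule, and define
$$\tau_t=\frac{\operatorname{tr}e^{F_t}}m,\qquad\tau=\tau_M,\qquad\Lambda=\ln(m\tau),\qquad Q=\tau+8\Lambda+2.$$
Then $\Lambda\ge\ln m$ and $F_M\preceq\Lambda I$. From the definition of $F_M$ we obtain
$$\sum_t\frac{u_tu_t^T}{w_t}\preceq\Lambda I, \tag{2}$$
and all diagonal entries of all $\Gamma_t$ are at most $\Lambda$.

The potential $\Phi(K_t,\Gamma_t)$ starts at $\ln m$ and never increases, by Lemma 6. It remains at least $-\Lambda$, because $H_K(\theta)\ge\langle\theta,v\rangle$ for any fixed $v\in K$. Its total decrease is therefore at most $2\Lambda$. For any family of disjoint intervals $(a,b]\subseteq(0,M]$ with integer endpoints, Lemma 6 now gives
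$$\sum_{(a,b]}\|\sqrt{x_b}-\sqrt{x_a}\|^2\le4\Lambda. \tag{3}$$
It also gives
$$\sum_t\|e_t\|_{\Gamma_{t-1}}=O(\kappa\Lambda). \tag{4}$$
Since $\rho_t(i)^2\ge x_t(i)+x_{t-1}(i)$, we have $\|u_t\|^2\le2\|\sqrt{x_t}-\sqrt{x_{t-1}}\|^2$. Thus
$$\sum_t\|u_t\|^2\le8\Lambda. \tag{5}$$

**CLAIM 7.** *For any family of disjoint intervals, $\sum_{(a,b]}\|Z_b-Z_a\|^2\le Q$. Moreover, for $0\le a<b\le M$,*
$$\|\rho_b-\rho_a\|\le\|Z_b-Z_a\|,\qquad\|(S_b-S_a)\operatorname{Diag}\rho_b\|\le2\|Z_b-Z_a\|.$$

*Proof.* For $1\le a<b$, Fact 5(c) gives
$$\operatorname{tr}(R_aR_b)\ge\tfrac1m\operatorname{tr}e^{(F_{a-1}+F_{b-1})/2}\ge\|R_a\|^2.$$
Therefore $\|R_b-R_a\|^2\le\|R_b\|^2-\|R_a\|^2$, which is also true for $a=0$. These terms sum to at most $\tau$. The two appended rows contribute at most $8\Lambda$ over the intervals with $a\ge1$, by (3), and they contribute 2 on an interval with $a=0$. This proves the first statement.

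The bound on $\rho_b-\rho_a$ is the triangle inequality in each column. For the last bound, write
$$(S_b-S_a)\operatorname{Diag}\rho_b=(R_b-R_a)-S_a\operatorname{Diag}(\rho_b-\rho_a),$$
and note that every column of $S_a$ has norm at most 1. □

Say that $t$ has *rank* $r$ if $t-t^*=2^r$. There are $h$ ranks, and the intervals $(t^*,t]$ of any one rank are disjoint. The *chain* of $t$ consists of the positive integers among $t,t^*,t^{**},\dots$. It has at most $h$ members. Since $S_t$ is the sum of $S_a-S_{a^*}$ over the chain of $t$, the Cauchy–Schwarz inequality and the definition of $\Gamma_{t+1}$ give
$$\|S_tv\|\le6h\|v\|_{\Gamma_{t+1}}\quad\text{for all }v. \tag{6}$$

**CLAIM 8.** *We have $\Lambda=O(L)$, and both $Q$ and $\sum_tw_t$ are $O(L^{5/2})$.*

*Proof.* Let $P=\sum_t\|S_te_t\|$. We bound $\tau$ in terms of $P$, and then $P$ in terms of $\tau$.

The matrix $J=F_t-F_{t-1}$ satisfies $0\preceq J\preceq(\frac12+\frac4{32h})I\preceq I$, so $e^J\preceq I+2J$. By Fact 5(c),
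$$\tau_t\le\operatorname{tr}(R_t^2e^J)\le\tau_{t-1}+2\operatorname{tr}(R_t^2J).$$
We have $R_tu_t=S_te_t$, and the $i$th diagonal entry of $R_t^2$ is at most $\rho_t(i)^2$. Hence, by Claim 7,
$$\begin{aligned}
\operatorname{tr}(R_t^2J)&\le\frac{\|S_te_t\|^2}{w_t}+\frac{\|(S_t-S_{t^*})\operatorname{Diag}\rho_t\|^2}{32h}\\
&\le\|S_te_t\|+\frac{\|Z_t-Z_{t^*}\|^2}{8h}.
\end{aligned}$$
Summing over $t$ and applying Claim 7 to each rank, we obtain
$$\tau\le1+2P+Q/4. \tag{7}$$

Next let $t'=\max(t-2,0)$. By (6), Claim 7, and the identity $e_t=(\operatorname{Diag}\rho_t)u_t$,
$$\begin{aligned}
\|S_te_t\|&\le\|S_{t'}e_t\|+\|(S_t-S_{t'})e_t\|\\
&\le6h\|e_t\|_{\Gamma_{t-1}}+2\|Z_t-Z_{t'}\|\,\|u_t\|.
\end{aligned}$$
The intervals $(t',t]$ form two families of disjoint intervals, according to the parity of $t$. So $\sum_t\|Z_t-Z_{t'}\|^2\le2Q$. Using (4), (5), and the Cauchy–Schwarz inequality,
$$P\le O(h\kappa\Lambda)+8\sqrt{Q\Lambda}\le O(h\kappa\Lambda)+Q/8. \tag{8}$$

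Together, (7) and (8) give $\tau\le Q/2+O(h\kappa\Lambda)$. Since $Q=\tau+8\Lambda+2$ and $h\kappa=O(L^{3/2})$, it follows that
$$\tau=O\big(L^{3/2}(L+\ln\tau)\big).$$
Using $\ln\tau\le2\sqrt\tau$, we first get $\tau=O(L^3)$. Hence $\Lambda=O(L)$, and then $\tau=O(L^{5/2})$. The same bound follows for $Q$, for $P$ by (8), and for $\sum_tw_t\le16\Lambda+P$. □

*Proof of Lemma 4.* Part (a) follows from (3) and Claim 8.

For part (b), let $I_a$ be the set of $t\le M$ whose chain contains $a$. If $a$ has rank $r$, then $I_a\subseteq[a,a+2^r)$, so the sets $I_a$ of any one rank are disjoint. Put $U_a=\sum_{t\in I_a}\sigma_tu_t$. By (2), every unit vector $f$ satisfies
$$\langle f,U_a\rangle^2\le\Big(\sum_t\frac{\langle f,u_t\rangle^2}{w_t}\Big)\sum_{t\in I_a}w_t\le\Lambda\sum_{t\in I_a}w_t.$$
The right side therefore bounds $\|U_a\|^2$. Expanding each $\rho_t$ along its chain gives
$$\sum_t\sigma_te_t=\sum_a\operatorname{Diag}(\rho_a-\rho_{a^*})\,U_a.$$
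We apply the Cauchy–Schwarz inequality first to the coordinates and then within each rank. By Claims 7 and 8,
$$\Big\|\sum_t\sigma_te_t\Big\|_1\le\sum_a\|\rho_a-\rho_{a^*}\|\,\|U_a\|\le h\Big(Q\Lambda\sum_tw_t\Big)^{1/2}=O(L^4).\qquad\square$$

### 2.4. Memory and feasibility.

We return to the algorithm. We first check that a run never exhausts the $M$ steps for which the rule is defined.

**CLAIM 9.** *A run makes fewer than $M$ steps, and so stores at most $M$ columns.*

*Proof.* If column $j$ causes step $t$, then $\alpha_j(x_{t-1}^+)<1\le\alpha_j(Vx_t)$. The column is nonnegative, so some coordinate $i$ satisfies
$$x_t(i)>(1+\epsilon)x_{t-1}(i)+\frac\epsilon m\ge\Big(\sqrt{x_{t-1}(i)}+\frac\epsilon{\sqrt{2m}}\Big)^2.$$
Each step thus contributes more than $\epsilon^2/(2m)$ to the sum in Lemma 4(a). By the choice of $M$, there cannot be $M$ steps. □

The next claim combines the tentative solutions into one feasible solution. The estimate of partial sums in its proof is the dyadic argument of Rademacher and Menshov, in the $L_1$ form associated with Kwapień and Pełczyński [16].

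**CLAIM 10** (dual feasibility). *If the run for $V$ does not halt, then $\mathrm{OPT}\le((1+\epsilon)^2+\epsilon)V$.*

*Proof.* Let $x^{r,j}$ be the point held just after column $j$ is treated in pass $r$, and let $x^{r,0}$ be the point held when that pass begins. Whether or not the column causes a step,
$$\alpha_j\big((x^{r,j})^+\big)\ge1. \tag{9}$$
Let $j_t$ be the position of the column that causes step $t$. Since the order is the same in all passes,
$$\sum_{r=1}^Tx^{r,j}=\sum_{r=1}^Tx^{r,0}+\sum_{t:\,j_t\le j}e_t.$$
Define
$$E(i)=\max_j\Big|\sum_{t:\,j_t\le j}e_t(i)\Big|,\qquad\hat x=\frac1T\Big(E+\sum_{r=1}^Tx^{r,0}\Big).$$
For every $j$, the vector $\hat x$ dominates the average of $x^{r,j}$ over $r$. By (9), $\hat x^+$ is dual feasible. It remains to prove $\|E\|_1\le\epsilon T$, for then $\|\hat x\|_1\le1+\epsilon$.

Sort the steps by $j_t$. For $0\le\ell<h$, cut the sorted list into consecutive blocks of length $2^\ell$, the last possibly shorter. Call this partition $\mathcal B_\ell$, and write $e_I=\sum_{t\in I}e_t$. Every prefix of the list is a disjoint union of at most one block from each $\mathcal B_\ell$. With independent uniform signs $\sigma_I$, Khintchine's inequality gives
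$$E(i)\le\sum_\ell\Big(\sum_{I\in\mathcal B_\ell}e_I(i)^2\Big)^{1/2}\le2\sum_\ell\mathbb E\Big|\sum_{I\in\mathcal B_\ell}\sigma_Ie_I(i)\Big|.$$
Summing over $i$ and applying Lemma 4(b), we get $\|E\|_1\le2hc_0L^4\le\epsilon T$. □

### 2.5. Proof of Theorem 1.

Let $Y$ be the value of the output, which is feasible by construction. The column from the preliminary pass and (1) ensure that $1/\beta\le Y\le m/\beta$. Hence some guess satisfies $Y\le V\le(1+\epsilon)Y$.

By duality, some nonnegative vector of total weight $Y$ satisfies the dual constraints of all stored columns. Increasing its weight to $V$ and dividing by $V$ gives a point in every set $K_t$ of the run for $V$. That run therefore does not halt, and Claim 10 gives
$$\mathrm{OPT}\le(1+\epsilon)\big((1+\epsilon)^2+\epsilon\big)Y\le(1+9\epsilon)Y.$$
There are $T+1=O(\epsilon^{-1}\log^5(m/\epsilon))$ passes. Each of the $O(\epsilon^{-1}\log m)$ runs stores at most $M$ columns. Replacing $\epsilon$ by $\epsilon/9$ proves the theorem. □

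### 2.6. Large approximation ratios.

The following is the algorithm of [6] with minor changes. We include a proof because Corollary 3 requires bounded memory and no dependence on $\gamma$.

**CLAIM 11.** *For $q\ge1$, ratio $4(1+2(\ln m)/q)$ is achievable in $q+1$ passes, storing $O(m(q+\log m))$ columns.*

*Proof.* Compute $\beta$ in a preliminary pass and start with $y=0$. In pass $t=1,\dots,q$, maintain
$$\lambda_i=\sum_ja_{ij}y(j),\qquad x(i)=\frac{e^{\lambda_i-t}}{2m\beta}.$$
If an arriving column has $\alpha_j(x)<1/2$, store it with its pass number and raise $y(j)$ until $\alpha_j(x)=1$.

Let $X_t$ be $\|x\|_1$ at the end of pass $t$, and let $X_0=1/(2\beta)$. At the end of a pass $2x$ is dual feasible, so $X_t\ge\mathrm{OPT}/2\ge X_0$. Put $z=2X_q/\mathrm{OPT}\ge1$. Raising $y(j)$ increases $\|x\|_1$ at rate $\alpha_j(x)\le1$. Therefore
$$\|y\|_1\ge\sum_{t=1}^q\Big(X_t-\frac{X_{t-1}}e\Big)\ge\Big(1-\frac1e\Big)\sum_{t=1}^qX_t\ge\frac{q-1+z}4\,\mathrm{OPT}.$$
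By (1), the final load $\lambda=\max_i\lambda_i$ is at most $q+2\ln m+\ln z$. Since $\ln z\le z-1$, the feasible solution $y/\lambda$ has the stated ratio.

Its feasibility also gives $z\le4\lambda$, whence $\lambda=O(q+\log m)$. Each stored column raises some $\lambda_i$ by at least $\ln2$, which bounds their number. □

## 3. Lower bounds.

We divide the stream among $C$ players, who pass the memory of the algorithm from one to the next. The value of the LP will depend on a bit at the end of a hidden path. Each player knows most steps of the path, but the player about to speak never knows the step that is needed next.

The game is related to multiparty pointer jumping [19]. In our version the inputs are independent away from the hidden path. This lets us use round elimination [17] in its information-theoretic form [18].

### 3.1. The communication game.

Fix integers $B,C\ge2$ and $k\ge1$. Level $\ell\in\{1,\dots,k\}$ is *owned* by the player $q\in\{1,\dots,C\}$ with $q\equiv\ell\pmod C$. Choose a string $z\in[B]^k$ and a bit $b$ uniformly at random.

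The input of player $q$ is a tree of strings, grown from the empty string. A string of length $\ell-1<k$ is extended as follows.

* If $q$ owns level $\ell$, the string has all $B$ extensions by one symbol.
* Otherwise it has a single extension. The new symbol is $z_\ell$ if the string is a prefix of $z$, and is a fresh uniform symbol if it is not.

Thus $z$ is a leaf of every tree. It carries the bit $b$, and all other leaves carry fresh uniform bits. We will use the following property:
$$\text{a leaf }v\ne z\text{ of player }q\text{ first differs from }z\text{ at a level owned by }q. \tag{10}$$

A protocol consists of $k$ public messages of $s$ bits each. The $\ell$th message is sent by the owner of level $\ell$, and the output is a function of the messages.

**LEMMA 12.** *Every protocol outputs $b$ with probability at most $\frac12+k\sqrt{s/B}$.*

*Proof.* Let $\mathcal G_\ell$ be the same game restricted to the levels and messages $\ell+1,\dots,k$, and let $\omega_\ell$ be its best success probability. Random coins do not help, since they can be fixed. There are no messages in $\mathcal G_k$, so $\omega_k=1/2$. We prove that $\omega_{\ell-1}\le\omega_\ell+\sqrt{s/B}$.

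In each of these games, the input of any one player is distributed as a tree in which all single extensions and all bits are independent and uniform. This follows by induction from the leaves, since $z$ and $b$ are uniform.

Consider a deterministic protocol for $\mathcal G_{\ell-1}$, and let $a=z_\ell$. The first speaker holds subtrees $X_1,\dots,X_B$. By the preceding observation, they are independent of each other and of $a$. The other players hold $a$ and their subtrees below it, which we denote collectively by $Y$. The triple $W=(X_a,Y,b)$ is an instance of $\mathcal G_\ell$ and is independent of $a$. Given $a$ and $X_a$, the remaining subtrees $X_c$ are independent of $(Y,b)$. The first message $\Pi$ therefore satisfies
$$I(\Pi,a;W)=I(\Pi;X_a\mid a)=\frac1B\sum_{c=1}^BI(\Pi;X_c)\le\frac sB.$$
By Pinsker's inequality, the joint law of $(\Pi,a)$ and $W$ is within total variation distance $\sqrt{s/B}$ of the product of their laws.

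Given an instance $W$ of $\mathcal G_\ell$, the players now draw $(\Pi,a)$ publicly from its marginal law. The owner of level $\ell$ privately draws the remaining subtrees from their conditional law given $(\Pi,a,X_a)$, or arbitrarily if this condition has probability zero. The players then simulate the other messages.

If $(\Pi,a,W)$ had its true joint law, this would reproduce the original execution exactly. The success probability therefore drops by at most $\sqrt{s/B}$. □

### 3.2. Converting the game to a linear program.

The construction uses nested halvings of a set of routers, as do lower bounds for online packing and covering [9]. Here the successive halves are dealt to the players in rotation.

**LEMMA 13.** *Let $C\ge4$, let $d$ be a positive multiple of $C$, let $g\ge1$, and put $k=gd$. Suppose that $m\ge gN$, where $N=\lceil650\cdot2^dg^2k\ln B\rceil$. Then each player can convert its tree, without communication, into $B^{k/C}$ nonzero columns of length $m$ so that the resulting LP satisfies*
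$$\mathrm{OPT}\ge g+C/4\ \text{ if }b=1,\qquad\mathrm{OPT}\le g+1/4\ \text{ if }b=0.$$
*The nonzero entries lie in $[1/g,2]$ and have $O(C+\log g)$ bits.*

*Proof.* Divide the levels into $g$ consecutive groups of $d$, and assign $N$ separate routers to each group. Put
$$\pi_q=\frac{2^{-q}}{1-2^{-C}},\qquad c_q=(g-1)\pi_q+\frac12\qquad(1\le q\le C).$$
The numbers $\pi_q$ sum to 1.

We make the following independent random choices, which will be fixed before the game is played. Each router of a group receives a *default color* with distribution $\pi$. It also receives a fair coin for every string whose length is a level of its group.

Given $v\in[B]^k$, a router inspects its $d$ coins for the prefixes of $v$, in order of length. If the first tail occurs at level $\ell$, its *$v$-color* is the owner of $\ell$. If all $d$ coins are heads, its $v$-color is its default color, and the router belongs to the *core* of $v$. Since $C$ divides $d$, the probability of $v$-color $q$ is
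$$\sum_{1\le r\le d,\ r\equiv q\ (\mathrm{mod}\ C)}2^{-r}+2^{-d}\pi_q=\pi_q.$$

Take any distinct strings $v,z\in[B]^k$. Suppose that they first differ at level $\ell$, and let $q$ own that level. Consider the probability that a given router lies in the core of $z$ and has $v$-color $q$.

* In a group before that of $\ell$, the two strings use the same coins. The $v$-color of a core router is its default color, so the probability is $2^{-d}\pi_q$.
* In the group of $\ell$, it suffices that the coins of $z$ are all heads and that the coin of $v$ at level $\ell$ is a tail. The probability is at least $2^{-d}/2$.
* In a later group, the two strings use disjoint sets of coins. The probability is $2^{-d}\pi_q$.

With $\nu=N2^{-d}$, the expected number of such routers is at least $c_q\nu$. The expected size of a core is $g\nu$. Let $\eta=1/(9g)$, and consider the inequalities
$$|\{i\in\operatorname{core}(z):i\text{ has }v\text{-color }q\}|\ge(1-\eta)c_q\nu, \tag{11}$$
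$$|\operatorname{core}(z)|\le(1+\eta)g\nu. \tag{12}$$
By the Chernoff bounds, each fails with probability at most $e^{-\eta^2\nu/4}<B^{-2k}$. Over all choices of $v$ and $z$ there are $B^{2k}$ inequalities. We fix coins and default colors for which all of them hold.

Player $q$ now creates one connection for each leaf $v$ of its tree. If the leaf carries 1, the connection uses the routers of $v$-color $q$ and has benefit $c_q$. If it carries 0, the connection uses all $m$ routers and has benefit $1/2$. No route is empty, as we see by applying (11) to a string that first differs from $v$ at level $q$.

*Case I: $b=1$.* The $C$ connections created for the leaf $z$ use disjoint sets of routers. Hence
$$\mathrm{OPT}\ge\sum_qc_q=g-1+C/2\ge g+C/4.$$

*Case II: $b=0$.* Give dual weight $1/((1-\eta)\nu)$ to each router in the core of $z$. A leaf of player $q$ that carries 1 differs from $z$. By (10) and (11), its route has weight at least $c_q$, so its dual constraint holds. The total weight is at least $1/2$ by (11), so the constraints for leaves carrying 0 hold as well. By (12),
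$$\mathrm{OPT}\le g\,\frac{1+\eta}{1-\eta}\le g+\frac14.\qquad\square$$

### 3.3. Proof of Theorem 2.

Suppose that an algorithm with $s\le2^{m^{1/8}}$ bits of memory has the stated ratio. Let $d_0=4\lfloor(\log_2m)/16\rfloor$. For large $m$ we have $d_0\ge(\log_2m)/5$ and $2^{d_0}\le m^{1/4}$. Choose the parameters as follows.

* If $p\le d_0/4$, take $g=1$, $C=\lfloor d_0/p\rfloor$, and $d=Cp$.
* If $p>d_0/4$, take $g=\lceil4p/d_0\rceil$, $C=4$, and $d=d_0$.

In both cases,
$$C/g\ge d_0/(2p),\qquad g\le m^{1/8},\qquad Cp\le k=gd\le8m^{1/8}.$$
Let $B=49k^2s$. Then $gN=O(2^dg^3k\ln B)=O(m^{7/8})$, so Lemma 13 applies. Its programs have $\gamma\le2g\le m$ and entries of $O(\log m)$ bits. The gap between their two possible ranges of values is
$$\frac{g+C/4}{g+1/4}>1+\frac C{7g}\ge1+\frac{\log_2m}{70p}.$$
The output of the algorithm therefore determines $b$ with probability at least $2/3$.

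List the columns of players $1,\dots,C$ in that order. The players simulate $p$ passes with $Cp\le k$ messages, each containing the current memory. By Lemma 12, they succeed with probability at most $1/2+1/7<2/3$, a contradiction. □

### 3.4. Programs of polynomial size.

The programs just constructed have $CB^{k/C}$ columns, where $p\le k/C\le2p$. If we give up the factor $\log m$, a simpler construction shows that order $1/\epsilon$ passes are needed for much smaller programs.

**THEOREM 14.** *For all integers $p\ge1$ and $B\ge2$ there is a family of positive LPs with $O(pB)$ columns and $O(p^3\log B)$ rows on which every randomized $p$-pass algorithm with ratio $1+1/(20p)$ needs $\Omega(B/p^2)-O(\log B)$ bits of memory.*

*Proof.* We use two-party pointer chasing. Alice and Bob each hold a function from $[B]$ to $[B]$. Let $f_\ell$ be Alice's function for odd $\ell$ and Bob's for even $\ell$. Put $z_0=1$ and $z_\ell=f_\ell(z_{\ell-1})$. Yehudayoff [20] proved that finding the parity of $z_k$ with $k-1$ messages and error at most $1/3$ requires $\Omega(B/k)-O(k\log B)$ bits.

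Take $k=2p+1$ and $\eta=1/(8k)$. For a suitable $N=O(k^2\log B)$, random choice gives nonempty sets $T_1,\dots,T_B\subseteq[N]$ such that, whenever $a\ne a'$, both $T_a\cap T_{a'}$ and $T_a\setminus T_{a'}$ have size at least $(1-\eta)|T_a|/2$.

The rows consist of $k$ copies of $[N]$, numbered $0,\dots,k-1$, and one special row. A first column is the indicator of $T_1$ in copy 0, and a last column is the indicator of the special row. For $1\le\ell\le k$ and $a\in[B]$, the column $(\ell,a)$ is the sum of two parts.

* The first part is the indicator of the complement of $T_a$ in copy $\ell-1$.
* For $\ell<k$, the second part is the indicator of $T_{f_\ell(a)}$ in copy $\ell$. For $\ell=k$, it is an entry in the special row, equal to 1 if $f_k(a)$ is even and to $1/2$ if it is odd.

If $z_k$ is odd, give value 1 to the first column and to each column $(\ell,z_{\ell-1})$, and give value $1/2$ to the last column. This is feasible, so $\mathrm{OPT}\ge k+3/2$.

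If $z_k$ is even, spread dual weight 1 uniformly over $T_{z_\ell}$ in each copy $\ell$, and put weight 1 on the special row. The columns just named have $\alpha_j=1$. Every other column receives at least $(1-\eta)/2$ from each of its parts. Thus $\mathrm{OPT}\le(k+1)/(1-\eta)\le k+5/4$.

The gap exceeds $1+1/(20p)$. Listing Alice's columns before Bob's turns the algorithm into a protocol with $2p=k-1$ messages, and the bound follows. □

## 4. Discussion.

We have asked how often the variables of a positive LP must be read when their number is unrestricted. In the ranges of Corollary 3, the answer is determined up to a constant factor for large ratios, where the algorithm of [6] is optimal, and up to a factor $O(\log^4m)$ for ratios near 1. Whether $O(\epsilon^{-1}\log m)$ passes suffice remains open.

Our algorithm lacks some of the practical features of [6]. It stores whole columns, it computes globally, and we have given no bound on its running time. Its analysis also needs the columns to arrive in the same order in every pass. It would be interesting to achieve a comparable number of passes with a few numbers per router and only local updates.
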